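# BELOW THE ATTAINABLE LEVEL: A RELU SPREAD PENALTY MERGES CLASSES BEYOND $D^{4/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-sided spread penalty pushes apart the pairs of class vectors whose cosine exceeds a level. If $N$ classes in $\mathbb R^D$ can reach the level, its minimizers are well separated. We ask what its minimizers are when they cannot. One might expect the excess to be shared evenly among the pairs. We prove that the penalty has a capacity, beyond which it merges classes, although it never attracts any pair. At level 0 the threshold is sharp as $D\to\infty$. For $D\ll N\le D^{4/3}$, almost every class of a minimizer has nearest-neighbour cosine at most $o(1)$. For $N\ge(1+\varepsilon)D^{4/3}$, a positive fraction of the classes have a neighbour within $60^\circ$. When $N/D^{4/3}$ tends to a positive integer or to infinity, almost all classes fall into $(1+o(1))D^{4/3}$ groups of asymptotically equal size and vanishing diameter. At any level $0\le c\ll D^{-1/2}$ the capacity has order $\max(D^{4/3},cD^2)$. The effect is present at CLIP's sizes. For the 21,841 classes of ImageNet-21k and $D=512$ or $768$, every global minimizer at level 0 has a cosine above $1/2$, although a largest cosine of $1/16$ is attainable.

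## 1 INTRODUCTION

Test-time prompt tuning is often regularized by spreading the text features $t_1,\dots,t_N\in\mathbb R^D$ of the classes over the unit sphere. AGI-TPT (Anonymous, 2027) uses the penalty

$$\mathcal L_c(T)=\frac1{N^2}\sum_{i\ne j}\big[\operatorname{ReLU}(s_{ij}-c)\big]^2,\qquad s_{ij}=\langle t_i,t_j\rangle .$$

It sets $c$ to the attainable level $c^\star(N,D)=\min_T\max_{i\neq j}s_{ij}$, or to a certified upper bound on it. That paper assesses a regularizer by its minimizers, and in particular by whether they contain merged classes. It also tests levels below $c^\star$, such as level 0 for $N>2D$. For these it shows that some pair always feels a force, but it does not describe the minimizers.

We ask: *when the level is out of reach, does the penalty still keep the classes apart?* There is good reason to think so. The penalty is a convex, non-decreasing function of each cosine, and a merged pair is the most expensive pair there is. There is also ample room, since random vectors have largest cosine $o(1)$ whenever $\log N=o(D)$.

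The answer is no once $N$ passes $D^{4/3}$. The ReLU makes negative cosines free, so a good configuration has many tiny positive cosines and fewer, larger negative ones. The third moment of the cosines cannot be negative, so this skew must be balanced by large positive cosines. Up to $D^{4/3}$ classes the diagonal entries $s_{ii}=1$ suffice. Beyond that, the cheapest way to supply more is to bring classes together.

**Contributions.**

- *A sharp threshold.* At level 0, merging starts at $N=(1+o(1))D^{4/3}$ (theorems 5 and 6).
- *The geometry of every minimizer.* At integer or diverging $N/D^{4/3}$ we determine the number and size of the merged groups, and the typical cosine between them (theorem 7).
- *Other levels.* We find the order of the capacity for every level $0\le c\ll D^{-1/2}$ (theorem 8).
- *A finite certificate.* An inequality that can be checked by hand covers ImageNet-21k with both ViT backbones (section 5).

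All results concern free class vectors.

## 2 SETUP, AND WHAT MERGING BUYS

**Notation.** We write $x_+=\operatorname{ReLU}(x)$ and $\{x\}$ for the fractional part of $x$. The *nearest-neighbour cosine* of class $i$ is $\rho_i=\max_{j\ne i}s_{ij}$. Pairs are ordered. Put

$$q=D^{1/3},\qquad m=N/q^4 .$$

We call $m$ the *load*. Except in theorem 8, asymptotic statements refer to a sequence with

$$D\to\infty,\qquad N/D\to\infty,\qquad m\to\nu\in[0,\infty].$$

A sequence of configurations is a *near-minimizer* if $\mathcal L_0(T)\le\min\mathcal L_0+o(q^{-4})$.

**A skewed code.** For every prime power $r$, the generalized quadrangle of order $(r,r^2)$ gives $(r+1)(r^3+1)$ unit vectors in dimension $r(r^2-r+1)$. Each has cosine $1/r^2$ with $r^4$ of the others and $-1/r$ with the remaining $r^3+r$ (Cameron et al., 1978; see also Cohn & Kumar, 2007). We call this a *quadrangle code*. The squared positive cosines from one vector to the others sum to exactly 1. The same holds in an orthogonal sum of such codes.

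**Proposition 1** (Repeating a code; proof in appendix A)**.** *Suppose that an orthogonal sum of quadrangle codes with $M$ vectors in all fits in $\mathbb R^D$. With $\phi=\{N/M\}$,*

$$\min\mathcal L_0\le\frac2M-\frac1N+\frac{\phi(1-\phi)M}{N^2}.$$

*The right side is at most $2/M$, and equals $1/M$ for $N\le M$.*

Taking $r$ to be the largest prime at most $q$ gives $M=(1+o(1))q^4$, by the prime number theorem. A loss of $O(D^{-4/3})$ is thus available for any number of classes, if they may coincide. Random vectors have loss about $1/(2D)$.

## 3 WHY SEPARATION HAS A PRICE

**The skew must be balanced.** For probability weights $w$ on the classes, write $\mathbb E_w f(s)=\sum_{i,j}w_iw_jf(s_{ij})$, with the diagonal included. We drop the subscript for uniform weights.

**Lemma 2** (Moment inequality; proof in appendix A)**.** *For every configuration, all weights $w$ and every $\alpha>0$,*

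$$\mathbb E_w\big[s_+(s_++\alpha)^2\big]\ge 2\alpha/D .$$

**Proposition 3** (The price of not merging; proof in appendix A)**.** *Let $x>1$, $b=1/(x^2-1)$ and $\alpha=xb$. If $s_{ij}\le\frac12$ for all $i\ne j$, then*

$$\Big(\frac12+\frac2{x-1}\Big)\mathcal L_0(T)\ \ge\ \frac{2\alpha}D-\frac{b^2}2-\frac{(1+\alpha)^2}N .$$

At high load, the choice $x=q$ shows that separated classes cost at least about $3q^{-4}$. Repeated classes cost about $2q^{-4}$.

**Weak and close pairs.** To identify the minimizers we need to know which pairs carry the loss. Call a pair $i\neq j$ *weak* if $0<s_{ij}\le1/q$ and *close* if $s_{ij}>1/q$. Define $\gamma\ge0$, $\gamma_1$, $X$ and $Y$ by

$$\gamma^2=\frac{q^4}{N^2}\sum_{\text{weak}}s_{ij}^2,\qquad \gamma_1=\frac{q^2}{N^2}\sum_{\text{weak}}s_{ij},\qquad X=\frac{q^4}{N^2}\sum_{\text{close}}s_{ij}^2,\qquad Y=\frac{q^4}{N^2}\sum_{\text{close}}s_{ij}^3 .$$

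Then $q^4\mathcal L_0=\gamma^2+X$ and $Y\le X$, and $\gamma_1\le\gamma$ by Cauchy–Schwarz.

**Lemma 4** (Two constraints; proof in appendix A)**.** *If $\mathcal L_0(T)=O(q^{-4})$, then*

$$\text{(i)}\quad\gamma_1+Y+\frac1m\ge2-o(1),\qquad\qquad\text{(ii)}\quad\gamma\ge1-o(1).$$

Part (i) follows from lemma 2, and its term $1/m$ comes from the diagonal. Part (ii) comes from counting triangles of obtuse pairs. It says that merging cannot reduce the cost of the weak pairs below $q^{-4}$. With $\gamma_1=\gamma=1$ and $Y=0$, part (i) becomes binding exactly at load 1.

## 4 THE CAPACITY OF THE PENALTY

### 4.1 WHERE MERGING STARTS

For $\nu\ge1$ let $\psi(\nu)=\{\nu\}(1-\{\nu\})/\nu^2$, with $\psi(\infty)=0$ and $1/\infty=0$.

**Theorem 5** (The minimum; proof in appendix B.1)**.** *If $\nu\le1$, then $D^{4/3}\min\mathcal L_0\to1$. If $\nu\ge1$, then*

$$2-\frac1\nu-o(1)\ \le\ D^{4/3}\min\mathcal L_0\ \le\ 2-\frac1\nu+\psi(\nu)+o(1).$$

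*The bounds agree when $\nu$ is an integer or infinite.*

**Theorem 6** (Sharp threshold; proof in appendix B.2)**.** *Let $T$ be a near-minimizer.*

(i) *If $\nu\le1$, all but $o(N)$ classes have $\rho_i\le o(1)$.*

(ii) *If $\nu>1$, at least $\big(\tfrac16(1-1/\nu)^2-o(1)\big)N$ classes have $\rho_i>\frac12$. Moreover,*

$$\max_{i\ne j}s_{ij}\ \ge\ \frac{1-1/\nu}{1-1/\nu+\psi(\nu)}-o(1).$$

The last fraction equals $\nu/2$ for $1<\nu\le2$ and is at least $8/9$ for $\nu\ge2$. Neighbours within $60^\circ$ therefore appear at every load above 1, however slightly above.

### 4.2 WHAT THE MINIMIZERS LOOK LIKE

**Theorem 7** (Every minimizer clusters; proof in appendix B.3)**.** *Let $\nu\in\{1,2,3,\dots\}\cup\{\infty\}$ and let $T$ be a near-minimizer. After $o(N)$ classes are removed, the rest split into $(1+o(1))D^{4/3}$ groups such that, uniformly:*

(i) *every group has $(1+o(1))N/D^{4/3}$ classes;*

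(ii) *two classes in one group have cosine $1-o(1)$;*

(iii) *two classes in different groups have cosine at most $o(1)$.*

*In addition, all but $o(N^2)$ pairs have cosine $(1+o(1))D^{-2/3}$.*

With $2D^{4/3}$ classes, for instance, almost every class has one near-duplicate. With $D^{10}$ classes there are still only about $D^{4/3}$ groups.

**The ReLU is the cause.** Without it, the level-0 penalty is the frame potential, whose minimizers are the unit-norm tight frames (Benedetto & Fickus, 2003). If $D\mid N$, a union of $N/D$ independent random orthonormal bases is such a frame. Each of its cosines exceeds $\varepsilon$ with probability at most $e^{-D\varepsilon^2/2}$. By a union bound, some minimizer has largest cosine at most $2\sqrt{\log N/D}$. For $\log N=o(D)$, the two-sided penalty thus has separated minimizers at loads where the one-sided penalty has none.

### 4.3 OTHER LEVELS

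The triangle inequality gives $|\sqrt{\mathcal L_c}-\sqrt{\mathcal L_0}|\le|c|$. If $|c|=o(D^{-2/3})$, the minimizers of $\mathcal L_c$ are therefore near-minimizers, and theorems 6 and 7 apply to them. This includes the simplex level $-1/(N-1)$. Larger levels postpone the loss of separation.

**Theorem 8** (Capacity at a general level; proof in appendix C)**.** *Let $D\to\infty$ and $0\le c=o(D^{-1/2})$. Put $M_c=\max(D^{4/3},cD^2)$, and let $T$ minimize $\mathcal L_c$.*

(i) *If $N/M_c\to0$, all but $o(N)$ classes have $\rho_i\le o(1)$.*

(ii) *If $N/M_c\to\infty$, then for large $D$ more than half of the classes have $\rho_i>1/300$.*

The constant in (ii) is not optimized. It is independent of $D$, whereas $c^\star(N,D)\to0$ whenever $\log N=o(D)$.

## 5 CLIP'S DIMENSIONS

Propositions 1 and 3 hold at every size, so they can be compared directly.

**Corollary 9** (ImageNet-21k)**.** *Let $D=512$ and $N\ge11{,}000$, or $D=768$ and $N\ge18{,}000$. Then every global minimizer of $\mathcal L_0$ contains two classes with cosine above $\frac12$.*

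Table 1: **Separation costs more than merging.** Constants are rounded in the safe direction, and we use $\phi(1-\phi)\le\frac14$.

| $D$ | Orders $r$ (dimensions) | $M$ | Upper bound on $\min\mathcal L_0$ | $x$ | Lower bound if all $s_{ij}\le\frac12$ |
|---|---|---|---|---|---|
| 512 | 8, 4 (456 + 52) | 4942 | $4.047\cdot10^{-4}-\frac1N+\frac{1236}{N^2}$ | 9 | $4.817\cdot10^{-4}-\frac{1.651}N$ |
| 768 | 9, 5 (657 + 105) | 8056 | $2.483\cdot10^{-4}-\frac1N+\frac{2014}{N^2}$ | 10 | $2.935\cdot10^{-4}-\frac{1.679}N$ |

*Proof.* Table 1 evaluates the two propositions. In each row the lower bound minus the upper bound increases with $N$. The difference exceeds $7\cdot10^{-6}$ at $N=11{,}000$ in the first row, and $10^{-6}$ at $N=18{,}000$ in the second. □

For $N=21{,}841$, a largest cosine of $1/16$ is attainable in both dimensions (Anonymous, 2027, Table 4). Lowering the level from $1/16$ to 0 therefore raises the largest cosine of the minimizers from at most $1/16$ to more than $1/2$.

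## 6 RELATED WORK

**One-sided penalties.** Anonymous (2027) characterize the zeros of $\mathcal L_{c^\star}$ and exclude merged local minimizers for $N\le2D-1$. Our results concern $N\gg D$ and levels at which there are no zeros. Squared positive inner products also form the interference term in the superposition model of Elhage et al. (2022), who point out that the ReLU makes negative interference free. That model allows a feature to be dropped, whereas here every class has unit norm.

**Class geometry.** Rankin (1955) showed that level 0 is attainable exactly up to $2D$ classes, and Balla (2023) bounded $c^\star$ from below beyond that point. Lemma 2 and proposition 3 are cubic instances of the linear programming method (Delsarte et al., 1977; Levenshtein, 1998). Cohn & Kumar (2007) proved that quadrangle codes minimize every absolutely monotone function of the cosines among configurations of their own size. The function $s_+^2$ is not of that kind, and we let $N$ vary. The triangle count in lemma 4(ii) is adapted from work on graph spectra by Räty et al. (2023) and Zhang (2024). The same quadrangles are extremal there, up to constants (Elphick & Linz, 2024).

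**Clustering under repulsion.** Bounded repulsive potentials are known to produce clusters in soft matter (Likos et al., 2001). On the sphere, Bilyk et al. (2021) prove that discrete minimizing measures exist for some kernels, and that minimizers have support with empty interior for others. These results fix the dimension. We know of no earlier sharp onset of merging, or count of the merged groups, for the ReLU penalty.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** Merging here means that cosines tend to 1; we do not prove exact coincidence. At finite non-integer loads above 1 we prove the threshold, but we determine neither the minimum nor the groups. Theorem 8 gives only the order of the capacity and a constant lower bound on the cosines. We study global and near-global minimizers for free vectors, and make no claim that prompt tuning reaches them.

**Conclusion.** A penalty that never pulls a pair together can still be minimized only by configurations with nearly coincident classes. For the ReLU penalty at level 0, separation fails at $D^{4/3}$ classes, and at high load the minimizers use only about that many positions. The requirement that minimizers keep classes apart therefore depends on the level even when the penalty is one-sided.

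## REFERENCES

Anonymous. AGI-TPT: Adaptive geometry-informed test-time prompt tuning for calibrated zero-shot vision-language models. Under review at ICLR, 2027.

I. Balla. Small codes. arXiv:2305.19047, 2023.

J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Advances in Computational Mathematics*, 18:357–385, 2003.

D. Bilyk, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk. Energy on spheres and discreteness of minimizing measures. *Journal of Functional Analysis*, 280, 2021. arXiv:1908.10354.

P. J. Cameron, J.-M. Goethals, and J. J. Seidel. Strongly regular graphs having strongly regular subconstituents. *Journal of Algebra*, 55:257–280, 1978.

H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20:99–148, 2007.

P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

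N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

C. Elphick and W. Linz. Symmetry and asymmetry between positive and negative square energies of graphs. *Electronic Journal of Linear Algebra*, 40, 2024.

V. I. Levenshtein. Universal bounds for codes and designs. In *Handbook of Coding Theory*, volume 1, pp. 499–648. Elsevier, 1998.

C. N. Likos, A. Lang, M. Watzlawek, and H. Löwen. Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Physical Review E*, 63:031206, 2001.

R. A. Rankin. The closest packing of spherical caps in n dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

E. Räty, B. Sudakov, and I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv preprint, 2023.

S. Zhang. Extremal values for the square energies of graphs. arXiv:2409.15504, 2024.

## A PROOFS FOR THE CONSTRUCTION AND THE CONSTRAINTS

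*Proof of proposition 1.* Put $\lfloor N/M\rfloor$ classes on each code vector, and one more on each vector of a uniformly random subset of size $\phi M$. The multiplicities $n_a$ have mean $N/M$ and variance $\phi(1-\phi)$. They are exchangeable and have a fixed sum, so the mean of $n_an_b$ is at most $(N/M)^2$ for $a\ne b$.

Pairs of classes on different vectors thus contribute at most $M(N/M)^2$ to $N^2\mathcal L_0$ on average. Pairs on the same vector contribute

$$\sum_an_a(n_a-1)=N^2/M+M\phi(1-\phi)-N .$$

Adding these gives the bound. The last two claims follow from $\phi\le N/M$ and from substitution. □

*Proof of lemma 2.* We have $\mathbb E_ws^k=\|\sum_iw_it_i^{\otimes k}\|^2\ge0$ for every $k\geq1$. The $D\times D$ matrix $\sum_iw_it_it_i^\top$ has trace 1, so $\mathbb E_ws^2\ge1/D$. Hence $\mathbb E_w[s(s+\alpha)^2]\ge2\alpha/D$. Finally, $s(s+\alpha)^2\le0$ for $s\le0$. □

*Proof of proposition 3.* We have $\alpha^2=b^2+b$ and $2\alpha+2b=2/(x-1)$. Expanding both sides gives

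$$\Big(\frac12+\frac2{x-1}\Big)s^2+\frac{b^2}2-s(s+\alpha)^2=(s-b)^2\Big(\frac12-s\Big).$$

The right side is non-negative on $[0,\frac12]$. Apply lemma 2 with uniform weights, and use this identity at $(s_{ij})_+$ to bound each off-diagonal term. The diagonal contributes $(1+\alpha)^2/N$. □

*Proof of lemma 4(i).* Considering $s\le 1/q$ and $s>1/q$ separately gives

$$s_+(s_++1/q)^2\le s^3\mathbf 1_{s>1/q}+q^{-2}s\,\mathbf 1_{0<s\le1/q}+3s_+^2/q .$$

So lemma 2 with $\alpha=1/q$ gives, for all weights $w$,

$$q^4\,\mathbb E_w\big[s^3\mathbf 1_{s>1/q}\big]+q^2\,\mathbb E_w\big[s\,\mathbf 1_{0<s\le1/q}\big]\ \ge\ 2-3q^3\,\mathbb E_w s_+^2. \tag{1}$$

For uniform weights the left side is $1/m+Y+\gamma_1$, and $q^3\mathbb Es_+^2=q^3\mathcal L_0+D/N=o(1)$. □

*Proof of lemma 4(ii).* Write $\|\cdot\|_3$ for the Schatten 3-norm, and put $u=Nq^{-2}$.

*Removing heavy classes.* Delete every class $i$ with $\sum_{j\ne i}(s_{ij})_+^2>Nq^{-7/2}$. By Markov's inequality there are $O(Nq^{-1/2})$ of them, so $n=(1-o(1))N$ classes remain. Write their Gram matrix as

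$$S=R-B,\qquad R=I+P_1+P_2 .$$

Here $P_1$ holds the weak entries, $P_2$ the close entries, and $B$ the absolute values of the negative entries.

*The positive entries.* We have $\|P_1\|_3\le\|P_1\|_F\le\gamma u$ and $\|P_2\|_F=O(u)$. A close entry satisfies $s\le qs^2$, so every row sum of $P_2$ is at most $Nq^{-5/2}=o(u)$. Therefore

$$\|P_2\|_3^3\le\|P_2\|_{\rm op}\|P_2\|_F^2=o(u^3).$$

Also $\|I\|_3\le N^{1/3}=(D/N)^{2/3}u=o(u)$. Hence $\|R\|_3\le(\gamma+o(1))u$.

*The negative entries.* Since $S\succeq0$, we have $B\preceq R$. By Weyl's monotonicity theorem, the cubes of the positive eigenvalues of $B$ sum to at most $\|R\|_3^3$. The entries of $B$ are non-negative, so $\operatorname{tr}B^3\ge0$. Consequently the cubes of the positive eigenvalues of $-B$ also sum to at most $\|R\|_3^3$.

*The rank.* Let $\Pi$ be the orthogonal projection onto the range of $S$. Its rank is at most $D$. By Ky Fan's maximum principle and Hölder's inequality,

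$$-\operatorname{tr}(\Pi B)\le D^{2/3}\|R\|_3\le(\gamma+o(1))N .$$

Moreover,

$$\operatorname{tr}(\Pi R)\le D+\sqrt D\,\|P_1+P_2\|_F=D+O(Nq^{-1/2})=o(N).$$

Adding the two bounds gives $n=\operatorname{tr}(\Pi S)\le(\gamma+o(1))N$. □

## B PROOFS FOR LEVEL 0

### B.1 THE MINIMUM (THEOREM 5)

Proposition 1 with $M=(1+o(1))q^4$ gives the upper bounds, because $\{x\}(1-\{x\})$ is continuous and bounded. In particular, lemma 4 applies to every near-minimizer.

Lemma 4(ii) gives $q^4\mathcal L_0\ge\gamma^2\ge1-o(1)$, which settles $\nu\le1$. For $\nu\ge1$, lemma 4(i) gives

$$q^4\mathcal L_0=\gamma^2+X\ \ge\ 2-\frac1\nu+\gamma(\gamma-1)+(\gamma-\gamma_1)+(X-Y)-o(1). \tag{2}$$

Here $\gamma-\gamma_1\ge0$ and $X-Y\ge0$, and $\gamma(\gamma-1)\ge-o(1)$ by lemma 4(ii). □

### B.2 THE THRESHOLD (THEOREM 6)

(i) We have $\gamma^2+X\to1$ and $\gamma\ge1-o(1)$, so $X\to0$. Let $\varepsilon=\max(1/q,X^{1/4})$. Every class $i$ with $\rho_i>\varepsilon$ starts a close pair whose squared cosine exceeds $\varepsilon^2$. There are therefore at most $XNm/\varepsilon^2\le\sqrt X\,Nm=o(N)$ such classes.

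(ii) Suppose that $aN$ classes have $\rho_i\le\frac12$. We may assume $a>0$. Apply proposition 3 to these classes with $x=q$, and discard the other terms of the loss. This gives

$$q^4\mathcal L_0(T)\ \ge\ 3a^2-\frac{2a}\nu-o(1)\ \ge\ 3-\frac2\nu-6(1-a)-o(1).$$

The second step uses the tangent at $a=1$, whose slope is at most 6. Comparing with theorem 5, and using $\psi(\nu)\le\frac1\nu(1-\frac1\nu)$, we get

$$6(1-a)\ \ge\ 1-\frac1\nu-\psi(\nu)-o(1)\ \ge\ \Big(1-\frac1\nu\Big)^2-o(1).$$

In particular, the largest cosine $\rho$ exceeds $\frac12$ for large $D$. Since $Y\le\rho X$ and $\gamma_1\le\gamma$, lemma 4(i) gives

$$q^4\mathcal L_0\ \ge\ \gamma^2+\frac{2-1/\nu-\gamma}\rho-o(1)=1+\frac{1-1/\nu}\rho+(\gamma-1)\Big(\gamma+1-\frac1\rho\Big)-o(1).$$

The product is at least $-o(1)$, because $\gamma\ge1-o(1)$ and $1\le1/\rho<2$. Theorem 5 now gives $(1-1/\nu)/\rho\le1-1/\nu+\psi(\nu)+o(1)$. □

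### B.3 THE GROUPS (THEOREM 7)

*Equality in the bounds.* Here $\psi(\nu)=0$, so theorem 5 and (2) force

$$\gamma\to1,\qquad\gamma_1\to1,\qquad X-Y\to0,\qquad X+1/m\to1 .$$

It follows that

$$\mathbb E\big(q^2s\,\mathbf 1_{0<s\le1/q}-1\big)^2=\gamma^2-2\gamma_1+1\to0. \tag{3}$$

This proves the last assertion of the theorem.

Let $\mathcal C$ consist of the close pairs and the diagonal pairs. We can choose $\delta\to0$, with $\delta\ge1/q$, such that

$$\sum_{\mathcal C}s_{ij}^2\le(1+\delta)Nm,\qquad\sum_{\mathcal C}s_{ij}^2(1-s_{ij})\le\delta Nm, \tag{4}$$

and such that, for every $K\ge1$ and all probability weights $w_i\le K/N$,

$$q^4\sum_{\mathcal C}w_iw_js_{ij}^3\ge1-K^2\delta. \tag{5}$$

To see (5), note that $\mathbb E_wf\le K^2\mathbb Ef$ for $f\ge0$. By (3), the second term on the left of (1) is at most $1+K^2o(1)$. The error on the right of (1) is at most $K^2o(1)$. Neither $o(1)$ depends on $w$ or $K$.

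*Twins.* Put $\eta=\delta^{1/10}$, so that $\eta>1/q$. Call $j$ a *twin* of $i$ if $s_{ij}\ge1-\eta$; each class is its own twin. Call $j$ a *middle partner* of $i$ if $\eta\le s_{ij}<1-\eta$.

A non-twin pair in $\mathcal C$ has $s^3\le s^2(1-s)/\eta$. So (4) and (5) give

$$q^4\sum_{\text{twin pairs}}w_iw_j\ge1-2K^2\eta^9\qquad\text{whenever }w_i\le K/N. \tag{6}$$

We will use the following consequence twice.

> (∗) If every class in a set $A$ has fewer than $\eta^2m$ twins in $A$, then $|A|<\eta N$.

Indeed, if $|A|\ge\eta N$, take uniform weights on $A$ and $K=1/\eta$. The left side of (6) is at most $q^4\eta^2m/|A|\le\eta$. The right side is $1-2\eta^7$, a contradiction for large $D$.

*Forming the groups.* A middle pair has $s^2(1-s)\ge\eta^3$, so by (4) there are at most $\eta^7Nm$ such pairs. Call a class *good* if it has at least $\eta^2m$ twins and fewer than $\eta^2m$ middle partners. By (∗) and Markov's inequality, at most $(\eta+\eta^5)N$ classes are not good.

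Let $i$ and $j$ be good. Some twin $l$ of $j$ is not a middle partner of $i$, and

$$|s_{ij}-s_{il}|\le\|t_j-t_l\|\le\sqrt{2\eta}.$$

With $\sigma=\eta+\sqrt{2\eta}$, we therefore have either $s_{ij}\le\sigma$ or $s_{ij}\ge1-\sigma$.

If $s_{ij}$ and $s_{jk}$ are at least $1-\sigma$, the triangle inequality gives $s_{ik}\ge1-4\sigma>\sigma$. Thus $s_{ij}\ge1-\sigma$ is an equivalence relation on the good classes. Its groups satisfy (ii) and (iii), and good twins lie in the same group.

*Counting the groups.* By (∗), the groups with fewer than $\eta^2m$ members contain fewer than $\eta N$ classes in all. Discard them. Let the remaining groups have sizes $n_1,\dots,n_G$. Then, using the first bound in (4),

$$\sum_an_a=(1-o(1))N,\qquad\sum_an_a^2\le(1+o(1))Nm. \tag{7}$$

Cauchy–Schwarz gives $G\ge(1-o(1))q^4$.

For the reverse bound, give each class of group $a$ the weight $1/(Gn_a)$, and all other classes weight 0. For large $D$ these weights are at most $2\eta^{-2}/N$. The left side of (6) is at most $q^4/G$, so $q^4/G\ge1-8\eta^5$. Hence $G=(1+o(1))q^4$.

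*Equal sizes.* Since $Gm=(1+o(1))N$, the bounds (7) give $\sum_a(n_a-m)^2=o(Nm)$. For $0<\varepsilon\le1$, a group with $|n_a-m|>\varepsilon m$ satisfies

$$n_a\le\frac{2(n_a-m)^2}{\varepsilon^2m}.$$

If $\varepsilon\to0$ slowly enough, such groups contain $o(N)$ classes in all. Discard them too. The remaining groups have size $(1+o(1))m$ and cover $(1-o(1))N$ classes, so there are $(1+o(1))q^4$ of them. □

## C PROOFS FOR A GENERAL LEVEL

### C.1 A CODE FOR LARGER LEVELS

Codes with quadratic phases are classical (see Levenshtein, 1998). We weight their harmonics by the Fejér kernel, so that the positive cosines are much smaller than the negative ones.

**Lemma C.1** (A one-sided code)**.** *Let $Q$ be an odd prime and $1\le n<Q$. There are $(n+1)Q^3$ unit vectors in $\mathbb R^{2nQ^2}$ with largest cosine at most $1/(nQ)$.*

*Proof.* Let $\operatorname{Nm}$ be the norm form of $\mathbb F_{Q^2}$, viewed as a non-degenerate quadratic form on $\mathbb F_Q^2$. It takes the value 0 once and every other value $Q+1$ times. Hence

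$$\sum_x\exp\big(2\pi\mathrm i\,a\operatorname{Nm}(x)/Q\big)=-Q\qquad\text{for }a\ne0.$$

Put $f_j=\frac{2(n+1-j)}{n(n+1)}$ for $1\le j\le n$, and $k(\theta)=\sum_jf_j\cos j\theta$. Then $\sum_jf_j=1$, and $1+nk(\theta)$ is the Fejér kernel. So $k\ge-1/n$, with equality at $\theta=2\pi e/(n+1)$ for integers $e\not\equiv0\pmod{n+1}$.

To each $(a,b,e)\in\mathbb F_Q\times\mathbb F_Q^2\times\mathbb Z_{n+1}$ assign the unit vector of $\mathbb C^{nQ^2}=\mathbb R^{2nQ^2}$ with coordinates

$$\frac{\sqrt{f_j}}Q\exp\Big(2\pi\mathrm i\,j\Big(\frac{a\operatorname{Nm}(x)+b\cdot x}Q+\frac e{n+1}\Big)\Big),\qquad x\in\mathbb F_Q^2,\quad1\le j\le n.$$

The real inner product of two such vectors depends only on the difference $(a,b,e)$ of their labels.

- If $a\ne0$, completing the square gives $-k(\theta)/Q$ for some $\theta$, which is at most $1/(nQ)$.
- If $a=0$ and $b\ne0$, the inner product is 0.
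- If only $e$ is non-zero, it is $-1/n$. □

### C.2 THE CAPACITY (THEOREM 8)

Put $\bar c=\max(c,q^{-2})$. Then $M_c=\bar cD^2$, $1/M_c\le\bar c^2$ and $\bar c^2D\to0$.

*The minimum.* We claim that

$$\min\mathcal L_c\le(9+o(1))/M_c. \tag{8}$$

If $c\le3q^{-2}$, this follows from $\mathcal L_c\le\mathcal L_0$ and proposition 1.

Otherwise let $Q$ be the largest prime at most $cD/3$, and let $n=\lceil1/(cQ)\rceil$. Then $Q=(1+o(1))cD/3$. Since $cQ\to0$, we also have $n=(1+o(1))/(cQ)$. Thus, for large $D$,

$$2nQ^2=\Big(\frac23+o(1)\Big)D\le D,\qquad\frac nQ=\frac{9+o(1)}{c^3D^2}<1.$$

Lemma C.1 gives $M\ge Q^2/c=(1/9-o(1))M_c$ vectors in $\mathbb R^D$ with cosines at most $c$. Spread the classes evenly over them. Each class shares its vector with at most $N/M$ others, and no other pair contributes to the loss. So $\mathcal L_c\le1/M$, which proves (8).

*Part (i).* At most $N^2\mathcal L_c/\varepsilon^2$ classes have $\rho_i>c+\varepsilon$. With $\varepsilon=(N/M_c)^{1/4}$, this number is $o(N)$ by (8).

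*Part (ii).* Suppose that, along a subsequence, a set $A$ of at least $N/2$ classes has $\rho_i\le\rho:=1/300$. Let $w$ be uniform on $A$. The diagonal then has weight $1/|A|=o(1/M_c)$, so (8) gives

$$\mathbb E_w(s-c)_+^2\le\frac{36+o(1)}{M_c},\qquad\mathbb E_w(s-c)_+^3\le\frac{36\rho+o(1)}{M_c}.$$

We have $s_+\le\bar c+(s-c)_+$ and $\bar c^3M_c=(\bar c^2D)^2\to0$. Minkowski's inequality therefore gives

$$\mathbb E_ws_+\le(\mathbb E_ws_+^2)^{1/2}\le(7+o(1))\bar c,\qquad\mathbb E_ws_+^3\le\frac{36\rho+o(1)}{M_c}.$$

Apply lemma 2 with $\alpha=1/(7\bar cD)$ and multiply by $M_c$. The result is

$$36\rho+O(\bar c^2D)+\frac17+o(1)\ \ge\ \frac27 .$$

This is impossible for large $D$, since $36\rho=0.12<1/7$. □
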